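\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\title{\bf Wasserstein Convergence for Empirical Measures of Fractional Brownian Motions with Arbitrary Clocks on the Flat Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R} \def\N{\mathbb N} \def\Z{\mathbb Z} \def\T{\mathbb T}
\def\E{\mathbb E} \def\P{\mathbb P} \def\W{\mathbb W} \def\D{\mathbb D}
\def\m{\mathfrak m} \def\d{\mathrm d} \def\i{\mathrm i}
\def\F{\mathscr F} \def\En{\mathcal E} \def\vv{\varepsilon} \def\la{\lambda}
\def\one{\mathbf 1} \def\<{\langle} \def\>{\rangle}

\begin{document}
\allowdisplaybreaks
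\maketitle

\begin{abstract}
Run a fractional Brownian motion on the flat torus with an arbitrary independent clock. For every $1\le p<\infty$, we determine the expected $\W_p$ distance from its empirical measure to the uniform distribution, up to factors that depend only on $p$, the dimension and the Hurst index. The answer is an explicit functional of the occupation measure of the clock. For multifractal clocks the convergence exponent can have a phase transition in $p$, which never happens for subordinators. The smallest error among clocks with values in a given set is described by a capacity.
\end{abstract}

\section{Introduction and main results}

Equip the torus $\T^d=\R^d/\Z^d$, $d\ge1$, with its flat distance $\rho$ and its uniform distribution $\m$. For $p\in[1,\infty)$, the Wasserstein distance between probability measures $\mu,\nu$ on $\T^d$ is
$$\W_p(\mu,\nu)=\inf_\pi\Big(\int\rho(x,y)^p\,\pi(\d x,\d y)\Big)^{1/p},$$
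where $\pi$ runs over their couplings. Let $X=(X_s)_{s\ge0}$ be a fractional Brownian motion (fBM) in $\R^d$ with Hurst index $H\in(0,1)$. Thus $X$ is centered and Gaussian, $X_0=0$, and $X_t-X_s$ has covariance $|t-s|^{2H}{\rm I}_d$. Its projection to $\T^d$ is denoted by the same letter.

A \emph{clock} is a measurable process $(T_v)_{v\ge0}$ with values in $[0,\infty)$ that is independent of $X$. Li and Wu \cite{LW} studied the empirical measure of $(X_{T_v})_{v\ge0}$ when $T$ is a subordinator, and obtained rates in terms of the ratio of its index to $H$. A general clock has no index and no independent increments. We ask which feature of it determines the rate.

For a Borel probability measure $\sigma$ on $[0,\infty)$, put
$$\mu^\sigma=\int\delta_{X_s}\,\sigma(\d s).$$
Then
$$\frac1t\int_0^t\delta_{X_{T_v}}\,\d v=\mu^{\sigma_t},\qquad\text{where}\quad\sigma_t=\frac1t\int_0^t\delta_{T_v}\,\d v.$$
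After conditioning on the clock, the problem is therefore to estimate $\W_p(\mu^\sigma,\m)$ for every deterministic $\sigma$. This also covers every scheme of sampling and weighting the path that is chosen independently of it.

Define
$$\xi_\sigma(s,r)=\min\Big\{r,\ r^{1-d}\,\sigma\big([s-r^{1/H},s+r^{1/H}]\big)\Big\},\qquad
h_p(u)=\begin{cases}u,&0\le u\le1,\\ u^{p-1},&u>1,\end{cases}$$
and let $R_p(\sigma)$ be the solution $\la>0$ of
\begin{equation}\label{R}
\int\!\!\int_0^1h_p\Big(\frac{\xi_\sigma(s,r)}{\la}\Big)\,\d r\,\sigma(\d s)=\la .
\end{equation}
The left side is positive, continuous and nonincreasing in $\la$. So the solution exists and is unique, and $R_p(\sigma)\le\la$ exactly when the left side is at most $\la$. In particular $R_1\le R_p$.

Unless stated otherwise, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $H$ and the exponents ($p,q,k$) in the statement at hand. They do not depend on $\sigma$.

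\begin{thm}[Upper bound estimates]\label{T1}
Let $p,k\in[1,\infty)$. For every probability measure $\sigma$ on $[0,\infty)$,
$$\big(\E[\W_p^k(\mu^\sigma,\m)]\big)^{1/k}\lesssim R_p(\sigma).$$
\end{thm}

\begin{thm}[Lower bound estimates]\label{T2}
Let $p\in[1,\infty)$. For every probability measure $\sigma$ on $[0,\infty)$,
$$\E[\W_p(\mu^\sigma,\m)]\gtrsim R_p(\sigma).$$
\end{thm}

\begin{rem}
(1) If $p\ge2$, then $h_p(u)=\max\{u,u^{p-1}\}$, and the two theorems read
\begin{equation}\label{Ros}
\E[\W_p(\mu^\sigma,\m)]\asymp R_p(\sigma)\asymp\Big(\int\!\!\int_0^1\xi_\sigma\,\d r\,\d\sigma\Big)^{1/2}+\Big(\int\!\!\int_0^1\xi_\sigma^{p-1}\,\d r\,\d\sigma\Big)^{1/p}.
\end{equation}
In particular $\E[\W_2^2(\mu^\sigma,\m)]\asymp\iint\xi_\sigma\,\d r\,\d\sigma$. Formula \eqref{Ros} has the shape of Rosenthal's inequality \cite{Ros}, and its two terms are truncated versions of Wolff's energies \cite{HW}.

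(2) The function $\xi_\sigma$ can be understood as follows. Around time $s$, the path stays in a ball of radius $r$ for a time of order $r^{1/H}$. The second entry of the minimum is the flux per unit area needed to carry the deposited mass out of that ball. The truncation acts when this mass exceeds the volume of the ball.

(3) No logarithm is lost. For example, if $\sigma$ consists of $n$ equal atoms at mutual distances greater than $1$, then $\xi_\sigma=\min\{r,r^{1-d}/n\}$ at each atom. For $d=2$ this gives the rate $\sqrt{\log n/n}$ of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}.
\end{rem}

Our first application concerns clocks whose regularity varies from point to point, as in the model of fBM in multifractal time \cite{MFC}. Let $\varsigma$ be any probability measure on $[0,1)$, with quantile function $\varsigma^{-1}$. Consider the periodic clock $T_v=\lfloor v\rfloor+\varsigma^{-1}(v-\lfloor v\rfloor)$. For $t\in\N$ it gives $\sigma_t=t^{-1}\sum_{i=0}^{t-1}\varsigma(\cdot-i)$. Let $\mathscr D_n$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-n}$, and set
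$$\Theta(a)=da+\frac1H\limsup_{n\to\infty}\frac1n\log_2\sum_{I\in\mathscr D_n}\varsigma(I)^{1+a},\qquad a\ge0,$$
$$a_p=\sup\{a\ge0:\Theta(a)\le p\},\qquad a_*=\sup\{a\ge0:\Theta(a)\le1+a\}.$$
Both suprema may be infinite.

\begin{thm}\label{T3}
For every $\varsigma$ and every $p\in[1,\infty)$,
$$\liminf_{\N\ni t\to\infty}\frac{-\log\E[\W_p(\mu^{\sigma_t},\m)]}{\log t}=\gamma_p:=\min\Big\{\frac12,\ 1-\frac1{1+a_*},\ \frac{a_p}p\Big\}.$$
\end{thm}

\begin{rem}
If $\varsigma$ is Ahlfors regular of dimension $\alpha$, then $\Theta(a)=(d-\alpha/H)a$. Hence $\gamma_p=1/\max\{2,d-\alpha/H\}$ for all $p$, which is the exponent appearing in \cite{LW}.

Now let $\varsigma$ be the binomial measure with weights $w\in(1/2,1)$ and $1-w$. Then
$$\Theta(a)=da+H^{-1}\log_2\big(w^{1+a}+(1-w)^{1+a}\big)$$
is strictly convex, with asymptotic slope $d_\infty=d+H^{-1}\log_2w$. Suppose $d_\infty>2$. The ratio $a_p/p$ decreases strictly to $1/d_\infty$, and it equals $1-1/(1+a_*)$ at $p=1+a_*$. So there is $p_c\in(1,\infty)$ such that $\gamma_p$ is constant on $[1,p_c]$ and strictly decreasing on $[p_c,\infty)$. For Brownian motion on $\T^3$ and $w=3/4$, the exponent is $1/2$ up to $p_c\approx9.7$, and then decreases to about $0.46$.
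\end{rem}

The dependence on $p$ can always be removed by discarding part of the clock. This solves the problem of choosing the best clock when the path can be observed only on a set $E$ of times. For $\vv\in(0,1]$, put
$$K_\vv(t)=\int_\vv^1r^{1-d}\one_{\{|t|^H\le r\}}\,\d r,\qquad\frac1{{\rm Cap}_\vv(E)}=\inf_{\sigma(E)=1}\iint K_\vv(s-t)\,\sigma(\d s)\sigma(\d t).$$

\begin{cor}\label{C1}
Let $p\in[1,\infty)$.
\begin{itemize}
\item[\rm(1)] For every $\sigma$ there is a Borel set $E_0$, not depending on $p$, such that $\sigma(E_0)\ge1/2$ and $\sigma'=\sigma(\cdot\,|E_0)$ satisfies $\E[\W_p(\mu^{\sigma'},\m)]\lesssim\E[\W_1(\mu^\sigma,\m)]$.
\item[\rm(2)] For every nonempty Borel set $E\subset[0,\infty)$,
$$\inf_{\sigma(E)=1}\E[\W_p(\mu^\sigma,\m)]\asymp\inf_{0<\vv\le1}\big\{\vv+{\rm Cap}_\vv(E)^{-1/2}\big\}.$$
\end{itemize}
\end{cor}

For comparison with \cite{LW}, we also record what the general formula gives for a subordinator.

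\begin{cor}\label{C2}
Let $T$ be a subordinator with Laplace exponent $B$, so that $\E[e^{-uT_v}]=e^{-vB(u)}$. If $p\in[1,\infty)$ and $tB(1)\ge1$, then, with constants independent of $B$ and $t$,
$$\E[\W_p(\mu^{\sigma_t},\m)]\asymp\Big(\int_0^1\min\Big\{r,\frac{r^{1-d}}{tB(r^{-1/H})}\Big\}\,\d r\Big)^{1/2}.$$
\end{cor}

The closest earlier works are \cite{HMT} and \cite{LW}. Huesmann, Mattesini and Trevisan \cite{HMT} found the order of $\W_p(\mu^\sigma,\m)$ when $\sigma$ is uniform on $[0,t]$, and also considered equally spaced sampling. Li and Wu \cite{LW} treated subordinators satisfying power bounds. When $H\ne1/2$, their upper bound needs a pointwise lower bound on the L\'evy measure, and their lower bound matches it only for $d>2+\alpha/H$, where $\alpha$ is the index. Corollary \ref{C2} has neither restriction. In the Markov setting, subordinated diffusions on compact manifolds are studied in \cite{WW,SW}, and diffusions with a deterministic power-law clock in \cite{Zhu}. Those papers also identify some limiting constants, which we do not attempt; see \cite{MT} for that question in high dimensions. We know of no earlier two-sided estimate valid for all $\sigma$, even when $H=1/2$.

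Like most of these works, we start from the PDE method of Ambrosio, Stra and Trevisan \cite{AST}. In that method the empirical measure is smoothed at a single scale, which is not adequate for an inhomogeneous $\sigma$. Here each time $s$ receives its own smoothing scale, and the set of pairs (scale, time) is cut into layers by the running maximum of $\xi_\sigma$. The main step is a moment bound for one layer that is uniform in $\sigma$. It uses Pitt's argument for local nondeterminism \cite{Pitt} and the martingale representation of additive functionals of fBM (see e.g.\ \cite{JNNP}). The Lipschitz truncation used for $p=1$ follows \cite{AST,HMT}. For $p>1$ a separate lower bound is required, because $R_p$ may be much larger than $R_1$.

Section 2 sets up the multiscale notation. Theorems \ref{T1} and \ref{T2} are proved in Sections 3 and 4, and the applications in Section 5. An elementary inequality is deferred to the Appendix.

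\section{Preparations}

Fix $\sigma$ and write $\mu=\mu^\sigma$, $R_p=R_p(\sigma)$. Since $X$ has stationary increments, translating $\sigma$ in time changes $\mu$, in law, only by a random translation of $\T^d$. It does not change $R_p$. In Sections 2--4 we may therefore assume that $\sigma$ is carried by $[1,\infty)$.

For $n\in\N_0=\{0,1,\dots\}$ let $r_n=2^{-n}$, $\ell_n=r_n^{1/H}$, and
$$m_n(s)=\sigma([s-\ell_n,s+\ell_n]),\qquad f_n(s)=r_n^{1-d}m_n(s),\qquad\xi_n(s)=\min\{r_n,f_n(s)\}.$$
These are positive for $\sigma$-a.e.\ $s$, and
\begin{equation}\label{step}
f_0=\xi_0,\qquad f_{n+1}\le2^{d-1}f_n.
\end{equation}
Put $f_n^*=\max_{j\le n}f_j$ and $\xi_n^*=\max_{j\le n}\xi_j$. We regard $f,\xi,f^*,\xi^*$ as functions of $(n,s)\in\D:=\N_0\times[0,\infty)$. On $\D$ we use the measures
$$\Lambda=\sum_{n\ge0}r_n\,\delta_n\otimes\sigma,\qquad\En(A)=\int_Af\,\d\Lambda .$$
The variable of an integral against $\Lambda$ is always $(n,s)$.

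\begin{lem}\label{disc}
Let $p\ge1$ and $\la=R_p$. Then
$$\int h_p(\xi/\la)\,\d\Lambda\asymp\int h_p(\xi^*/\la)\,\d\Lambda\asymp\la,\qquad\sup_sf_0(s)\lesssim\la.$$
\end{lem}

\begin{proof}
The function $h=h_p(\cdot/\la)$ is nondecreasing, and $h(2u)\lesssim h(u)$. For $r\in[r_{n+1},r_n]$,
\begin{equation}\label{comp}
2^{1-d}\xi_{n+1}(s)\le\xi_\sigma(s,r)\le2^{d-1}\xi_n(s).
\end{equation}
Hence \eqref{R} gives $\int_{\{n\ge1\}}h(\xi)\,\d\Lambda\lesssim\la\lesssim\int h(\xi)\,\d\Lambda$. To include the term $n=0$, partition $\R$ into consecutive intervals $J_i$ of length $\ell_1$. On $J_i$ we have $\xi_1\ge\sigma(J_i)/2$ and $\xi_0\lesssim\max_{|j-i|\le C}\sigma(J_j)$, where $C=C(H)$. Thus
$$\int h(\xi_0)\,\d\sigma\lesssim\sum_j\sigma(J_j)h(\sigma(J_j))\lesssim\int h(\xi_1)\,\d\sigma .$$
This proves $\int h(\xi)\,\d\Lambda\asymp\la$. The same holds for $\xi^*\ge\xi$, because
$$\sum_nr_nh(\xi^*_n)\le\sum_nr_n\sum_{j\le n}h(\xi_j)=2\sum_jr_jh(\xi_j).$$
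Finally, let $J$ be an interval of length $1$ with $\sigma(J)>\la$. Then $h(\xi_0)\ge1$ on $J$, so $\sigma(J)\le\int h(\xi)\,\d\Lambda\lesssim\la$. This gives the last claim.
\end{proof}

Let $\varphi_t$ be the heat kernel on $\T^d$, with Fourier coefficients $e^{-2\pi^2t|z|^2}$, $z\in\Z^d$, and let $P_t$ be convolution with $\varphi_t$. Let $w_n$ be the density of the projection to $\T^d$ of $r_n(Z+Y)$. Here $Z$ is standard Gaussian, and $Y$ is independent of $Z$ with density proportional to $(1+|y|)^{-d-1}$. Thus $w_n$ is a mixture of translates of $\varphi_{r_n^2}$, and
$$w_n(x)\asymp r_n^{-d}\sum_{z\in\Z^d}\big(1+|x+z|/r_n\big)^{-d-1}.$$
It follows that
\begin{equation}\label{w}
\varphi_{r_n^2}+r_n|\nabla\varphi_{r_n^2}|\lesssim w_n\lesssim r_n^{-d},\qquad w_n(x)\asymp w_n(y)\ \text{ if }\rho(x,y)\le r_n.
\end{equation}

Fix a smooth, radial, radially nonincreasing function $\chi$ on $\R^d$, equal to $1$ on $\{|y|\le1\}$ and to $0$ on $\{|y|\ge2\}$. Let $\eta(y)=\chi(y)-\chi(2y)\ge0$. Then $\sum_{n\le L}\eta(r_nz)=\chi(r_Lz)$ for $z\in\Z^d\setminus\{0\}$. Fix also an even Schwartz probability density $\Phi$ on $\R^d$ whose Fourier transform $\hat\Phi$ vanishes outside the unit ball. For $0\le\vv\le r_n$, define the $\R^d$-valued trigonometric polynomial
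$$\psi_{n,\vv}(x)=\sum_{z\ne0}\frac{\i z}{2\pi r_n|z|^2}\,\eta(r_nz)\,\hat\Phi(\vv z)\,e^{2\pi\i\<z,x\>}.$$

\begin{lem}\label{ker}
For $t\ge0$, $n\in\N_0$ and $0\le\vv\le r_n$,
$$|P_t\psi_{n,\vv}|+r_n|\nabla P_t\psi_{n,\vv}|\lesssim e^{-t/r_n^2}P_tw_n.$$
\end{lem}

\begin{proof}
Each component of $P_t\psi_{n,\vv}$ and of $r_n\nabla P_t\psi_{n,\vv}$ has Fourier coefficients $b(r_nz)$, where $b$ is smooth and supported in $\{1/2\le|y|\le2\}$. Since $2\pi^2|y|^2>4$ on this annulus, $\|b\|_{C^{d+1}}\lesssim e^{-2t/r_n^2}$. Poisson summation then bounds the component by $Ce^{-2t/r_n^2}w_n$. By \eqref{w},
$$P_tw_n\gtrsim\P(\sqrt t\,|Z|\le r_n)\,w_n\gtrsim(1+t/r_n^2)^{-d/2}w_n,$$
and the claim follows.
\end{proof}

Let $A\subset\D$ be Borel, and let $\vv(\cdot)\ge0$ be a Borel function with $\vv(s)\le r_n$ for $(n,s)\in A$. Both are deterministic. Define the random field
\begin{equation}\label{F}
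F_A(x)=\int_A\psi_{n,\vv(s)}(x-X_s)\,\d\Lambda .
\end{equation}
Lemma \ref{ker} with $t=0$ gives, for every path,
\begin{equation}\label{L1}
\|F_A\|_{L^1(\T^d)}\lesssim\Lambda(A).
\end{equation}
If $\vv\equiv0$, comparison of Fourier coefficients shows that $F_\D=\nabla(-\Delta)^{-1}(\mu-\m)$.

We shall use three known inequalities. First, for a probability measure $\nu$ on $\T^d$ and $p\ge1$,
\begin{equation}\label{Led}
\W_p(\nu,\m)\lesssim\|\nabla(-\Delta)^{-1}(\nu-\m)\|_{L^p(\T^d)}.
\end{equation}
For $p>1$ see \cite[Theorem 2]{Led}, or let $\vv\to0$ in \cite[Lemma 2.1]{HMT}. For $p=1$ it follows from Kantorovich duality. Second, if $1<a<\infty$ and the spectrum of $g_n$ lies in $\{2^{n-1}\le|z|\le2^{n+1}\}$, the Littlewood--Paley inequality \cite{ST} gives
\begin{equation}\label{LP}
\Big\|\sum_ng_n\Big\|_{L^a(\T^d)}\le C_{a,d}\Big\|\Big(\sum_n|g_n|^2\Big)^{1/2}\Big\|_{L^a(\T^d)}.
\end{equation}
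Third, we need martingale inequalities in mixed norms.

\begin{lem}[{\cite[Theorems 1.1 and 3.2]{VY}}]\label{VY}
Let $1<a,b<\infty$, and let $\|\cdot\|$ be the norm of $L^b(\Omega;L^a(\T^d;l^2))$. Let $M_v(x,j)$, $v\ge0$, be a jointly measurable family of real martingales for a filtration $(\F_v)$, indexed by $x\in\T^d$ and $j\in\N_0$. Then, with constants depending on $a,b$,
$$\big\|\sup_v|M_v|\big\|\asymp\sup_v\|M_v\|.$$
If $M_0=0$, both sides are comparable to $\|[M]_\infty^{1/2}\|$.
\end{lem}

For a nonnegative measurable random field $\Gamma_v(x)$, the first assertion implies
\begin{equation}\label{dual}
\Big\|\int_0^\infty\E[\Gamma_v|\F_v]\,\d v\Big\|_{L^b(\Omega;L^a(\T^d))}\lesssim\Big\|\int_0^\infty\Gamma_v\,\d v\Big\|_{L^b(\Omega;L^a(\T^d))}.
\end{equation}
Indeed, the pairing of the field on the left with $Y\ge0$ is at most the pairing of $\int\Gamma_v\,\d v$ with $\sup_v\E[Y|\F_v]$.

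\section{Upper bounds}

We begin with a form of local nondeterminism for observations of unequal precision. The proof adapts the argument of \cite{Pitt}.

\begin{lem}\label{LND}
Let $s_1,\dots,s_k\ge1$, $n_1,\dots,n_k\in\N_0$ and $x_1,\dots,x_k\in\T^d$. Then
$$\E\prod_{j\le k}w_{n_j}(x_j-X_{s_j})\lesssim\Big(1+\sum_{j<k}\frac{\one_{\{|s_k-s_j|\le1\}}}{(r_{n_j}+|s_k-s_j|^H)^d}\Big)\,\E\prod_{j<k}w_{n_j}(x_j-X_{s_j}).$$
\end{lem}

\begin{proof}
Since the $x_j$ are arbitrary, it suffices to prove this with $\varphi_{r_{n_j}^2}$ in place of $w_{n_j}$. Let $V_j=X_{s_j}+r_{n_j}Z_j$, where the $Z_j$ are standard Gaussian vectors, independent of each other and of $X$. The left side is then the density at $(x_j)$ of the projection of $(V_j)_{j\le k}$. Given $V_1,\dots,V_{k-1}$, the vector $V_k$ is Gaussian with a deterministic covariance $\tau{\rm I}_d$. The conditional density of its projection is at most $\sup\varphi_\tau\lesssim1+\tau^{-d/2}$. So it is enough to show that
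$$\tau\gtrsim\delta^2,\qquad\delta:=\min\Big\{1,\ \min_{j<k}\big(r_{n_j}+|s_k-s_j|^H\big)\Big\}.$$

Write $X^1$ for the first coordinate of $X$. By linear regression there are reals $c_1,\dots,c_k$, with $c_k=1$, such that
$$\tau={\rm Var}\Big(\sum_jc_jX^1_{s_j}\Big)+\sum_jc_j^2r_{n_j}^2 .$$
By the spectral representation of fBM,
$${\rm Var}\Big(\sum_jc_jX^1_{s_j}\Big)=C_H\int_\R\Big|\sum_jc_j(e^{\i s_jy}-1)\Big|^2\frac{\d y}{|y|^{1+2H}}.$$
Fix a smooth $b_0:\R\to[0,1]$ supported in $(-1,1)$ with $b_0(0)=1$. Let $L=(\delta/2)^{1/H}$ and $b(t)=b_0((t-s_k)/L)$. Since $L<1\le s_k$, we have $b(0)=0$. Fourier inversion and scaling give $b(t)=\int(e^{\i ty}-1)\tilde b(y)\,\d y$ with $\int|\tilde b(y)|^2|y|^{1+2H}\,\d y\lesssim L^{-2H}$. By the Cauchy--Schwarz inequality,
$$\Big|1+\sum_{j<k}c_jb(s_j)\Big|\lesssim\sqrt\tau/\delta .$$
If $j<k$ and $b(s_j)\ne0$, then $|s_k-s_j|^H<\delta/2$. Hence $r_{n_j}>\delta/2$ and $|c_j|\le2\sqrt\tau/\delta$. We conclude that $1\lesssim\sqrt\tau/\delta$.
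\end{proof}

The next estimate for positive fields is used in both the upper and the lower bounds.

\begin{prp}\label{pos}
Let $u>0$, and let $a:\D\to[0,1]$ be a Borel function vanishing outside $\{f^*\le u\}$. Put
$$N(x)=\frac1u\int a(n,s)\,w_n(x-X_s)\,\d\Lambda,\qquad V=\frac1u\int a\,\d\Lambda .$$
Then for $q,k\in\N$,
\begin{equation}\label{pos1}
\Big\|\int_{\T^d}N^q\,\d\m\Big\|_{L^k(\Omega)}\lesssim V(1+V)^{q-1}.
\end{equation}
If moreover $a$ vanishes outside $\{r_n\ge cu\}$ for some $c>0$, then
\begin{equation}\label{pos2}
\E\int_{\T^d}N^q\,\d\mu\lesssim(1+c^{-1})\,V(1+V)^{q-1}.
\end{equation}
\end{prp}

\begin{proof}
If $f_n^*(s)\le u$, splitting the range of $|t-s|$ at $\ell_n<\dots<\ell_0=1$ gives
\begin{equation}\label{pot}
\int_{|t-s|\le1}\frac{\sigma(\d t)}{(r_n+|t-s|^H)^d}\le2^d\sum_{j\le n}\frac{f_j(s)}{r_j}\le\frac{2^{d+1}u}{r_n}.
\end{equation}
The moment $\E(\int N^q\,\d\m)^k$ is the integral of
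$$\int_{(\T^d)^k}\E\prod_{i=1}^{kq}w_{n_i}(x_{l(i)}-X_{s_i})\,\d x_1\cdots\d x_k$$
over $kq$ points $(n_i,s_i)$, each against $u^{-1}a\,\d\Lambda$. Here each label $l\in\{1,\dots,k\}$ is carried by $q$ points. At the cost of a sum over $(kq)!$ relabellings, we restrict to $n_1\le\dots\le n_{kq}$. We then integrate the points out one at a time, starting from the last. Suppose that $i$ is the last remaining point.

If no earlier point has the label $l(i)$, integration in $x_{l(i)}$ removes the $i$-th factor. Integration in $(n_i,s_i)$ then contributes at most $V$. This case occurs $k$ times.

Otherwise, we remove the $i$-th factor by Lemma \ref{LND}. For every $j<i$ we have $n_i\ge n_j$ and $f^*_{n_j}(s_j)\le u$. By \eqref{pot}, integration in $(n_i,s_i)$ contributes at most a constant times
$$V+\sum_{j<i}\frac1u\sum_{n\ge n_j}r_n\,\frac u{r_{n_j}}\lesssim1+V.$$
This case occurs $k(q-1)$ times, and \eqref{pos1} follows.

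Under the additional assumption only finitely many $n$ occur, so $N$ is continuous. By Fatou's lemma,
$$\E\int N^q\,\d\mu\le\liminf_{n\to\infty}\int\!\!\int_{\T^d}\E\big[N(x)^qw_n(x-X_t)\big]\,\d x\,\sigma(\d t).$$
Expand $N^q$ and remove the factor $w_n(x-X_t)$ by Lemma \ref{LND}. By \eqref{pot}, integration in $t$ contributes at most a constant times $1+\sum_{j\le q}u/r_{n_j}\le1+q/c$. What remains is $\E\int N^q\,\d\m$, so \eqref{pos2} follows from \eqref{pos1}.
\end{proof}

We now dominate the oscillating field $F_A$ of \eqref{F} by a positive one.

\begin{lem}\label{sq}
Let $Q_A(x)=\int_Af_n(s)\,w_n(x-X_s)\,\d\Lambda$. Let $q\ge2$ and $k\ge1$ be integers, or let $q=k=1$. Then
$$\E\Big(\int|F_A|^{2q}\,\d\m\Big)^k\lesssim\E\Big(\int Q_A^q\,\d\m\Big)^k.$$
\end{lem}

\begin{proof}
By \eqref{L1} and Fatou's lemma we may assume that only finitely many $n$ occur in $A$. Write $F_A=\sum_nF_n$, where
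$$F_n(x)=r_n\int\one_A(n,s)\,\psi_{n,\vv(s)}(x-X_s)\,\sigma(\d s).$$
We use the representation of Mandelbrot and Van Ness \cite{MVN},
$$X_s=c_H\int_{-\infty}^s\big[(s-v)^{H-1/2}-|v|^{H-1/2}\one_{\{v<0\}}\big]\,\d W_v,$$
where $W$ is a two-sided Brownian motion in $\R^d$. Let $\F_v$ be generated by its increments up to time $v$. For $0\le v\le s$ put $Y_{v,s}=\E[X_s|\F_v]$. Then $X_s-Y_{v,s}$ is independent of $\F_v$, with covariance $\tau(s-v){\rm I}_d$, where $\tau(y)=\kappa y^{2H}$ and $\kappa=c_H^2/(2H)$. For a trigonometric polynomial $\psi$, It\^o's formula gives
$$\psi(x-X_s)=P_{\tau(s)}\psi(x-Y_{0,s})-c_H\int_0^s(s-v)^{H-1/2}\,\nabla P_{\tau(s-v)}\psi(x-Y_{v,s})\,\d W_v.$$
By Lemma \ref{ker}, for $\psi=\psi_{n,\vv(s)}$ the $L^2(\d v)$ norm of the integrand is bounded uniformly in $s$. So the stochastic Fubini theorem applies, and $F_n=F_n^0+\int_0^\infty U_n(v)\,\d W_v$, where $F_n^0=\E[F_n|\F_0]$ and
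$$|U_n(v,x)|\lesssim\int_{s>v}\one_A(n,s)\,(s-v)^{H-1/2}e^{-\tau(s-v)/r_n^2}\,\E[w_n(x-X_s)|\F_v]\,\sigma(\d s).$$

The measure $\sigma(\d s)/m_n(s)$ gives mass at most $1$ to each interval of length $\ell_n$. Hence
$$\int_{s>v}e^{-\tau(s-v)/r_n^2}\,\frac{\sigma(\d s)}{m_n(s)}\le\sum_{i\ge0}e^{-\kappa i^{2H}}\lesssim1.$$
The Cauchy--Schwarz inequality and $w_n\lesssim r_n^{-d}$ now yield $\sum_n|U_n(v,x)|^2\lesssim\E[\Gamma_v(x)|\F_v]$, with
$$\Gamma_v(x)=\sum_n\int_{s>v}\one_A(n,s)\,(s-v)^{2H-1}e^{-\tau(s-v)/r_n^2}\,r_n^{-d}m_n(s)\,w_n(x-X_s)\,\sigma(\d s).$$
Since $\int_0^\infty y^{2H-1}e^{-\tau(y)/r_n^2}\,\d y=r_n^2/c_H^2$, we have $\int_0^\infty\Gamma_v\,\d v\lesssim Q_A$.

Let $\|\cdot\|$ be the norm of $L^{2qk}(\Omega;L^{2q}(\T^d))$. Apply \eqref{LP}, then Lemma \ref{VY}, then \eqref{dual} with $(a,b)=(q,qk)$. When $q=k=1$, Fubini's theorem replaces \eqref{dual}. We obtain
$$\|F_A\|\lesssim\sum_n\|F_n^0\|+\|Q_A^{1/2}\|.$$
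Finally, translate $\sigma$, $A$ and $\vv(\cdot)$ forward in time by $L$. By stationarity of the increments, $\|F_A\|$ and $\|Q_A^{1/2}\|$ are unchanged. Lemma \ref{ker} gives $|F_n^0|\lesssim r_n^{1-d}e^{-\tau(L)}$ for the translated objects. Letting $L\to\infty$ finishes the proof.
\end{proof}

\begin{prp}\label{layer}
For every $A$ we have $\E\int|F_A|^2\,\d\m\lesssim\En(A)$. If $f^*\le u$ on $A$, then for integers $q\ge2$ and $k\ge1$,
$$\Big\|\int|F_A|^{2q}\,\d\m\Big\|_{L^k(\Omega)}\lesssim\En(A)\big(u^2+\En(A)\big)^{q-1}.$$
\end{prp}

\begin{proof}
The first claim is Lemma \ref{sq} with $q=k=1$. For the second, combine Lemma \ref{sq} with \eqref{pos1} for $a=\one_Af/u$. With this choice $Q_A=u^2N$ and $V=\En(A)/u^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\la=R_p$. We may assume that $k$ is an integer.

(i) \emph{Smoothing.} Let $n(s)$ be the least $n$ with $r_n\le\sup_j\xi_j(s)$. It is finite for $\sigma$-a.e.\ $s$. Put
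$$\vv(s)=r_{n(s)},\qquad A=\{(n,s):n\le n(s)\}.$$
For $n>n(s)$ we have $\xi_n(s)\le\vv(s)/2$, and therefore $\xi^*_{n(s)}(s)\ge\vv(s)$. For $n<n(s)$ we have $\xi_n(s)<r_n$, and therefore $f_n(s)=\xi_n(s)$. With \eqref{step} this gives
\begin{equation}\label{fxi}
f^*\le2^{d-1}\xi^*\quad\text{on }A.
\end{equation}
Given the path $X$, let $\nu$ be the law of the projection of $X_s+\vv(s)Y$, where $s$ has law $\sigma$ and $Y$ is independent with density $\Phi$. If $\vv(s)>\la$, then $\vv(s)^p\le\la^{p-1}r_{n(s)}h_p(\xi^*_{n(s)}(s)/\la)$. So Lemma \ref{disc} gives
\begin{equation}\label{smooth}
\W_p^p(\mu,\nu)\lesssim\int\vv^p\,\d\sigma\le\la^p+\la^{p-1}\int h_p(\xi^*/\la)\,\d\Lambda\lesssim\la^p.
\end{equation}
Since $\chi=1$ on the support of $\hat\Phi$, we have $\nabla(-\Delta)^{-1}(\nu-\m)=F_A$.

(ii) \emph{Layers.} Let $u_j=2^{d-1+j}\la$ and
$$A_0=A\cap\{\xi^*\le\la\},\qquad A_j=A\cap\{2^{j-1}\la<\xi^*\le2^j\la\},\quad j\ge1.$$
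By \eqref{fxi}, $f^*\le u_j$ on $A_j$. By \eqref{fxi} and Lemma \ref{disc},
\begin{equation}\label{sizes}
\En(A_0)\lesssim\la^2,\qquad\sum_{j\ge1}u_j^{p-1}\Lambda(A_j)\lesssim\la^p.
\end{equation}
Fix an integer $q>p$. Proposition \ref{layer} shows that $\|F_{A_0}\|_{L^p(\T^d)}$ has $L^k(\Omega)$ norm at most $C\la$.

For $j\ge1$ we have $\En(A_j)\le u_j\Lambda(A_j)\lesssim u_j^2$. Put $y_j=|F_{A_j}|/u_j$. By \eqref{L1} and Proposition \ref{layer},
$$\Big\|\int(y_j+y_j^{2q})\,\d\m\Big\|_{L^k(\Omega)}\lesssim\frac{\Lambda(A_j)}{u_j}.$$
Lemma \ref{lac} in the Appendix and \eqref{sizes} now give
$$\Big\|\int\Big|\sum_{j\ge1}F_{A_j}\Big|^p\,\d\m\Big\|_{L^k(\Omega)}\lesssim\sum_{j\ge1}u_j^{p-1}\Lambda(A_j)\lesssim\la^p.$$
Thus $\|F_A\|_{L^p(\T^d)}$ has $L^k(\Omega)$ norm at most $C\la$. The theorem follows from \eqref{Led} and \eqref{smooth}.
\end{proof}

\section{Lower bounds}

In both cases below we test $\mu-\m$ against a function built from the path. Its expected pairing with $\mu-\m$ is bounded below by positivity in Fourier space.

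\begin{lem}\label{test}
Let $\phi$ be a smooth real function on $\T^d$ whose Fourier coefficients satisfy $\hat\phi(z)\ge c\,\eta(r_nz)$ for all $z\neq0$, where $c>0$. Then for every $s$,
$$\E\int r_n\phi(x-X_s)\,(\mu-\m)(\d x)\gtrsim c\,f_n(s).$$
\end{lem}

\begin{proof}
The left side equals
$$r_n\sum_{z\ne0}\hat\phi(z)\int e^{-2\pi^2|z|^2|t-s|^{2H}}\,\sigma(\d t)\ge c\,e^{-8\pi^2}r_nm_n(s)\sum_z\eta(r_nz).$$
The numbers $r_n^d\sum_z\eta(r_nz)$ are positive, since $\eta=1$ on the unit sphere, and they converge to $\int\eta>0$. So they are bounded below.
\end{proof}

\subsection{Proof of Theorem \ref{T2}: the case $p=1$}

Let $\la=R_1$, and take $\vv\equiv0$ in \eqref{F}. Lemma \ref{disc} says that
\begin{equation}\label{R1}
\int\min\{\xi,\la\}\,\d\Lambda\asymp\la^2.
\end{equation}
This time let $n(s)$ be the least $n$ such that $f_n(s)>\la$ or $r_n\le\la$. Put
$$A=\{(n,s):n\le n(s)\},\qquad D_i=\{(n,s):n=n(s)+i\},\quad i\ge0.$$

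(i) \emph{The sizes of these sets.} On $A\setminus D_0$ we have $f=\xi\le\la$. By \eqref{step} and the bound $f_0\lesssim\la$, it follows that $f^*\lesssim\la$ on $A$. On $D_0$, either $r_n\le\la$ or $\xi>\la$. So $\Lambda(D_0)\lesssim\la$ by \eqref{R1}. Consequently $\En(A)\lesssim\la^2$, and
\begin{equation}\label{Di}
\Lambda(D_i)\lesssim2^{-i}\la,\qquad\En(D_i)\le2^{(d-2)i}\En(A).
\end{equation}
For $L\in\N$, \eqref{R1} and \eqref{Di} give
$$\la^2\lesssim\En(A)+\sum_{i=1}^L\En(D_i)+\la\sum_{i>L}\Lambda(D_i)\lesssim2^{dL}\En(A)+2^{-L}\la^2.$$
Taking for $L$ a large constant, we get $\En(A)\asymp\la^2$.

(ii) \emph{Integrability of the unsmoothed field.} Write $\|\cdot\|_a$ for the norm of $L^a(\Omega\times\T^d)$. Proposition \ref{layer} gives
\begin{equation}\label{FA}
\|F_A\|_{2(d+1)}\lesssim\la .
\end{equation}
Let $p_0=1+1/d$. By H\"older's inequality, \eqref{L1}, Proposition \ref{layer} and \eqref{Di},
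$$\|F_{D_i}\|_{p_0}^{p_0}\le\|F_{D_i}\|_1^{1-1/d}\,\|F_{D_i}\|_2^{2/d}\lesssim2^{-i/d}\la^{p_0}.$$
Summing the norms over $i\ge1$ and adding $F_A$, we obtain
\begin{equation}\label{FD}
\|F_\D\|_{p_0}\lesssim\la .
\end{equation}

(iii) \emph{The test function.} Let $\phi_n$ have mean zero and Fourier coefficients $\eta(r_nz)/(4\pi^2r_n^2|z|^2)$, $z\ne0$. Then $r_n\nabla\phi_n=\psi_{n,0}$. So the trigonometric polynomial
$$g(x)=\int_Ar_n\phi_n(x-X_s)\,\d\Lambda$$
has gradient $F_A$. By Lemma \ref{test},
\begin{equation}\label{gain}
\E\int g\,\d(\mu-\m)\gtrsim\En(A)\gtrsim\la^2.
\end{equation}
Let $G$ be the Hardy--Littlewood maximal function of $|\nabla g|$. We use the standard inequality $|g(x)-g(y)|\lesssim\rho(x,y)(G(x)+G(y))$; see \cite{Haj}. For $M>0$, it allows us to extend $g$ from $\{G\le M\}$ to a $CM$-Lipschitz function $g_M$ on $\T^d$. (Take $g_M=0$ if this set is empty.) Almost everywhere,
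$$|\nabla(g-g_M)|\lesssim G\one_{\{G>M\}}\le G^2/M.$$
Since $F_\D\in L^1(\T^d)$, mollification shows that $\int\phi\,\d(\mu-\m)=\int\<\nabla\phi,F_\D\>\,\d\m$ for every Lipschitz $\phi$. Hence
$$\int g\,\d(\mu-\m)\lesssim M\,\W_1(\mu,\m)+\frac1M\int G^2|F_\D|\,\d\m .$$
Take expectations, and note that $d+1$ is the conjugate exponent of $p_0$. The maximal theorem and \eqref{FA}--\eqref{gain} give
$$\la^2\lesssim M\,\E[\W_1(\mu,\m)]+\la^3/M.$$
Choosing for $M$ a large constant multiple of $\la$ proves $\E[\W_1(\mu,\m)]\gtrsim R_1$. \qed

\subsection{Proof of Theorem \ref{T2}: the case $p>1$}

Let $\la=R_p$ and $u_j=2^j\la$ for $j\ge0$. Let $A_j$ be the set of pairs $(n,s)$ such that $n$ is the first index with $\xi_n(s)>u_j$. Then $\Lambda(\xi^*>u_j)=2\Lambda(A_j)$, and so
$$\Sigma:=\sum_{j\ge0}2^{j(p-1)}\Lambda(A_j)\asymp\int_{\{\xi^*>\la\}}(\xi^*/\la)^{p-1}\,\d\Lambda\lesssim\la .$$
Since $R_1\le\la$, Lemma \ref{disc}, applied for the exponents $p$ and $1$, gives
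\begin{equation}\label{split}
\la\lesssim\int h_1(\xi^*/R_1)\,\d\Lambda+\Sigma\lesssim R_1+\Sigma .
\end{equation}
It remains to control $\Sigma$ by the transport cost.

Let $(n,s)\in A_j$. For $i<n$ we have $\xi_i(s)\le u_j<r_i$, so $f_i(s)\le u_j$. By \eqref{step} and $f_0\lesssim\la$, there is a constant $C_0$ such that
$$r_n>u_j,\qquad u_j<f\le f^*\le C_0u_j\qquad\text{on }A_j.$$
Define
$$N_j(x)=\frac1{u_j}\int_{A_j}w_n(x-X_s)\,\d\Lambda,\qquad G=\sum_j2^{j(p-1)}N_j,$$
$$g(x)=\sum_j\frac{2^{j(p-1)}}{u_j}\int_{A_j}r_n\varphi_{r_n^2}(x-X_s)\,\d\Lambda .$$
Only finitely many $j$ and $n$ occur. Since $f>u_j$ on $A_j$, Lemma \ref{test} gives
\begin{equation}\label{gain2}
\E\int g\,\d(\mu-\m)\gtrsim\Sigma .
\end{equation}
Considering separately the cases $\rho(x,y)\le r_n$ and $\rho(x,y)>r_n$, we get from \eqref{w} that
$$r_n|\varphi_{r_n^2}(x)-\varphi_{r_n^2}(y)|\lesssim\rho(x,y)\big(w_n(x)+w_n(y)\big).$$
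Hence $|g(x)-g(y)|\lesssim\rho(x,y)(G(x)+G(y))$. Let $p'=p/(p-1)$. Integrating against an optimal coupling, we find
\begin{equation}\label{pair}
\int g\,\d(\mu-\m)\lesssim\W_p(\mu,\m)\Big(\int G^{p'}\,\d(\mu+\m)\Big)^{1/p'}.
\end{equation}

The numbers $V_j=\Lambda(A_j)/u_j$ satisfy $\sum_j2^{jp}V_j=\Sigma/\la\lesssim1$. Fix an integer $q>p'$. Apply Lemma \ref{lac} with $\beta=2^{p-1}$, and then both parts of Proposition \ref{pos} with $u=C_0u_j$, $a=\one_{A_j}$ and $c=1/C_0$. This gives
$$\E\int G^{p'}\,\d(\mu+\m)\lesssim\sum_j2^{jp}\,\E\int(N_j+N_j^q)\,\d(\mu+\m)\lesssim\sum_j2^{jp}V_j\lesssim1.$$
Write $\mathcal W=\W_p(\mu,\m)$. By \eqref{gain2}, \eqref{pair} and H\"older's inequality, $\Sigma\lesssim\|\mathcal W\|_{L^p(\Omega)}$. The case $p=1$ gives $R_1\lesssim\|\mathcal W\|_{L^p(\Omega)}$. So, by \eqref{split} and Theorem \ref{T1}, with $\vartheta=1/(2p-1)$,
$$\la\lesssim\|\mathcal W\|_{L^p(\Omega)}\le\|\mathcal W\|_{L^1(\Omega)}^{\vartheta}\|\mathcal W\|_{L^{2p}(\Omega)}^{1-\vartheta}\lesssim(\E\mathcal W)^\vartheta\la^{1-\vartheta}.$$
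Therefore $\E\mathcal W\gtrsim\la$. \qed

\section{Particular clocks: proofs of the applications}

By Theorems \ref{T1} and \ref{T2}, each application reduces to an estimate of $R_p$. Integrals in $r$ are over $(0,1]$.

\begin{proof}[Proof of Theorem \ref{T3}]
In this proof constants may also depend on $\varsigma$ and on the auxiliary exponents, but not on $t$. The function $\Theta$ is finite and convex, and $\Theta(0)=0$. Hence $\Theta(a)<p$ for $a<a_p$, and $\Theta(a)<1+a$ for $a<a_*$.

Let $\theta(s,r)=r^{-d}\varsigma([s-r^{1/H},s+r^{1/H}])$, and define $\tilde\theta$ in the same way from the periodic extension of $\varsigma$. For $s\in[0,1)$ and integers $0\le i<t$,
\begin{equation}\label{per}
r\min\{1,\theta(s,r)/t\}\le\xi_{\sigma_t}(s+i,r)\le r\min\{1,\tilde\theta(s,r)/t\}.
\end{equation}
Let $\Pi$ be the probability measure $\varsigma(\d s)\,\d r$. If $2^{-n}\le r^{1/H}<2^{1-n}$, the interval $[s-r^{1/H},s+r^{1/H}]$ contains the dyadic interval of length $2^{-n}$ around $s$. It is covered by that interval and its two neighbours on each side. Thus, for $a,b>0$,
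$$\int r^{b-1}\theta^a\,\d\Pi\asymp\int r^{b-1}\tilde\theta^a\,\d\Pi\asymp J(a,b):=\sum_{n\ge1}2^{-nH(b-da)}\sum_{I\in\mathscr D_n}\varsigma(I)^{1+a}.$$
By the root test, $J(a,b)$ is finite if $\Theta(a)<b$ and infinite if $\Theta(a)>b$.

(\textit a) Let $0<\gamma<\gamma_p$ and $b=\max\{p,1/(1-\gamma)\}$. Then $\Theta(b\gamma)<b$ and $b\gamma\le b-1$. By \eqref{per},
\begin{equation}\label{mom}
\iint\xi_{\sigma_t}^{b-1}\,\d r\,\d\sigma_t\le\int r^{b-1}(\tilde\theta/t)^{b\gamma}\,\d\Pi\lesssim t^{-b\gamma}.
\end{equation}
If $b\le2$, then $h_p(u)\le u^{b-1}$, and \eqref{R} gives $R_p(\sigma_t)\lesssim t^{-\gamma}$. If $b>2$, then $b=p$. In this case $\Theta(2\gamma)<2$ by convexity, and $2\gamma<1$, so \eqref{mom} also holds with $2$ in place of $b$. Now \eqref{Ros} gives $R_p(\sigma_t)\lesssim t^{-\gamma}$.

(\textit b) Conversely, suppose that $\gamma>0$ and $R_p(\sigma_t)\le t^{-\gamma}$ for all large $t\in\N$. We show that $\gamma\le\gamma_p$. By \eqref{per}, for these $t$,
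\begin{equation}\label{conv}
\int h_p\big(t^\gamma r\min\{1,\theta/t\}\big)\,\d\Pi\le t^{-\gamma}.
\end{equation}
The left side is at least $\min\{1,t^{\gamma-1}\}\int r\min\{1,\theta\}\,\d\Pi$. Hence $\gamma\le1/2$.

Next, the integrand in \eqref{conv} is at least $1$ where $r\ge t^{-\gamma}$ and $r\theta\ge t^{1-\gamma}$. So $\Pi(r\theta\ge t^{1-\gamma})\le2t^{-\gamma}$. It follows that $J(a,1+a)<\infty$ for $0<a<\gamma/(1-\gamma)$. Hence $a_*\ge\gamma/(1-\gamma)$, that is, $\gamma\le1-1/(1+a_*)$.

Finally, the integrand equals $(t^\gamma r)^{p-1}$ where $r\ge t^{-\gamma}$ and $\theta\ge t$. So $\int_{\{\theta\ge t\}}r^{p-1}\,\d\Pi\le2t^{-\gamma p}$. It follows that $J(a,p)<\infty$ for $0<a<\gamma p$. Hence $a_p\ge\gamma p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
(1) Let $\la=R_1(\sigma)$, $M\ge1$ and $E_0=\{s:\sup_n\xi_n(s)\le M\la\}$. If $s\notin E_0$, then $r_n\ge\xi_n(s)>M\la$ for some $n$. Therefore
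$$M\la\,\sigma(E_0^c)\le\Lambda(\xi>\la)\lesssim\la .$$
Fix $M=M(d,H)$ so that $\sigma(E_0)\ge1/2$, and put $\la'=2^dM\la$. Then $\sigma'\le2\sigma$, and \eqref{comp} gives $\xi_{\sigma'}\le2\xi_\sigma\le\la'$ on $E_0\times(0,1]$. Hence
$$\iint h_p(\xi_{\sigma'}/\la')\,\d r\,\d\sigma'\le2\iint h_1(\xi_\sigma/\la)\,\d r\,\d\sigma=2\la\le\la'.$$
So $R_p(\sigma')\le\la'$ for every $p$.

(2) Put
$$I_\vv(\sigma)=\iint K_\vv(s-t)\,\sigma(\d s)\sigma(\d t)=\int\!\!\int_\vv^1r^{1-d}\sigma([s-r^{1/H},s+r^{1/H}])\,\d r\,\sigma(\d s).$$
Then $R_1(\sigma)^2\le R_2(\sigma)^2=\iint\xi_\sigma\,\d r\,\d\sigma\le\vv^2+I_\vv(\sigma)$. If $\sigma(E)=1$, then also $\sigma'(E)=1$, so part (1) gives the upper bound.

For the lower bound, let $\sigma(E)=1$ and $\vv=\min\{1,\la'\}$. For $s\in E_0$ and $\vv<r\le1$ we have $\xi_{\sigma'}(s,r)<r$, so the truncation in $\xi_{\sigma'}$ is inactive. Thus $I_\vv(\sigma')\le R_2(\sigma')^2\le(\la')^2$. This gives $\vv+{\rm Cap}_\vv(E)^{-1/2}\le2\la'\lesssim R_p(\sigma)$.
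\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Let $\bar\xi(r)$ be the integrand in the statement, and let $\la^2=\int_0^1\bar\xi(r)\,\d r$. Since $B$ is nondecreasing and concave, $\bar\xi\asymp\bar\xi(r)$ on $[r/2,r]$. Hence $\bar\xi(r)^2\le r\bar\xi(r)\lesssim\la^2$ for every $r$.

Markov's inequality gives $\P(T_y\le\ell)\le e^{1-yB(1/\ell)}$ and $\P(T_y>\ell)\le2yB(1/\ell)$. For $v\le t$ and $\ell\le1$, let $L=t\,\sigma_t([T_v-\ell,T_v+\ell])$. By monotonicity of $T$ and stationarity of its increments, $\P(L>2y)\le2e^{1-yB(1/\ell)}$. If $v\le t/2$ and $y=1/(4B(1/\ell))$, then $y\le t/4$ and $\P(L\ge y)\ge1/2$. Taking $\ell=r^{1/H}$, we obtain
$$\E\big[\xi_{\sigma_t}(T_v,r)^q\big]\lesssim\bar\xi(r)^q\quad(q\ge1),\qquad\E\big[\min\{\xi_{\sigma_t}(T_v,r),\bar\xi(r)\}\big]\ge\bar\xi(r)/8\quad(v\le t/2).$$
The first bound, $\bar\xi\lesssim\la$, \eqref{Ros} and Jensen's inequality give $\E R_p(\sigma_t)\lesssim\la$ for $p\ge2$, and hence for all $p$.

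By the second bound, $Y=\iint\min\{\xi_{\sigma_t},\bar\xi\}\,\d r\,\d\sigma_t$ satisfies $\E Y\gtrsim\la^2$. If $R_1(\sigma_t)\ge\la$, then $Y\le\la^2\le\la R_1(\sigma_t)$. Otherwise,
$$Y\lesssim\la\iint h_1(\xi_{\sigma_t}/\la)\,\d r\,\d\sigma_t\le\la R_1(\sigma_t).$$
Thus $\E R_1(\sigma_t)\gtrsim\la$. Apply Theorems \ref{T1} and \ref{T2} conditionally on $T$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

The following inequality, of a kind familiar from real interpolation, was used to sum the layers.

\begin{lem}\label{lac}
Let $\beta>1$ and $1\le a<b$. There is $C=C(\beta,a,b)$ such that, for all $y_j\ge0$,
$$\Big(\sum_{j\ge0}\beta^jy_j\Big)^a\le C\sum_{j\ge0}\beta^{ja}\big(y_j+y_j^b\big).$$
\end{lem}

\begin{proof}
By monotone convergence we may assume that $S=\sum_j\beta^jy_j\in(0,\infty)$. Choose $J\in\Z$ with $\beta^J\le S<\beta^{J+1}$. If $\sum_{j>J}\beta^jy_j\ge S/2$, then
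$$S^a\le2S^{a-1}\sum_{j>J}\beta^jy_j\le2\sum_j\beta^{ja}y_j.$$
Otherwise,
$$\frac S2\le\sum_{j\le J}\beta^{j(1-a/b)}\big(\beta^{ja}y_j^b\big)^{1/b}\le C'S^{1-a/b}\Big(\sum_j\beta^{ja}y_j^b\Big)^{1/b},$$
and so $S^a\le(2C')^b\sum_j\beta^{ja}y_j^b$.
\end{proof}

\end{document}
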